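# The Limits of Tour Partitioning in Fuel-Minimizing Vehicle Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the cumulative vehicle routing problem, a vehicle of capacity $Q$ burns $a+bw$ units of fuel per unit distance while carrying weight $w$. Gaur, Mudgal and Singh approximate four variants of the problem by optimally partitioning an $\alpha$-approximate traveling salesperson tour, and they compare the result with a simple lower bound. For all fixed $a,b>0$ and $Q$, we determine the exact worst-case ratio $R(\alpha)$ of this algorithm. It is $1+\alpha$ if the capacity is infinite or the objects have a common weight dividing $Q$, and it is $\max\{1+\alpha,\,(2+\alpha)\frac{4a+bQ}{4a+2bQ}\}$ in general. We then show that any polynomial-time algorithm that stays within a factor $\rho<R(\alpha)$ of their lower bound yields an $\alpha$-approximation for metric TSP. For infinite capacity and arbitrary weights, the same holds for factors measured against the optimum, provided the algorithm partitions a tour chosen without seeing the weights.

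*Keywords:* Approximation Algorithms, Cumulative Vehicle Routing Problem, Tour Partitioning, Lower Bounds

## 1. Introduction

A loaded truck burns more fuel than an empty one, so the shortest collection schedule need not be the cheapest. The cumulative vehicle routing problem of Kara et al. [9] models this by letting the fuel rate grow linearly with the load.

Gaur, Mudgal and Singh [7] gave the first constant factor approximations for the case where the vehicle may unload at the depot as often as it likes. Their algorithm cuts a traveling salesperson (TSP) tour into trips, and their analysis rests on a lower bound built from the optimal tour length and the distances to the depot. A better factor could come from a sharper analysis, from a different algorithm compared with the same bound, or from a better choice of tour. We prove limits on all three approaches.

### 1.1. Cumulative VRPs

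**Input.** We are given a metric on a depot $0$ and objects $1,\dots,n$. Object $i$ has weight $w_i\in(0,Q]$ and lies at distance $d_i$ from the depot. The vehicle is described by fixed positive rationals $a$, $b$ and $Q$, where $Q=\infty$ is also allowed.

**Schedules and fuel.** A *trip* leaves the depot empty, collects objects of total weight at most $Q$, and returns. Moving a unit distance with load $w$ costs $a+bw$. A *schedule* is a set of trips that collects every object, and $OPT$ is the least fuel used by a schedule. Shortcutting a walk never increases its fuel, so we may describe trips as walks in a graph.

**Variants.** We use the names from [7]. In EQ-INF-FM and UNEQ-INF-FM the capacity is infinite, and the weights are equal and arbitrary respectively. EQ-CAP-FM and UNEQ-CAP-FM are the corresponding problems with finite capacity. The common weight is part of the input, and in EQ-CAP-FM we assume as usual that it divides $Q$.

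For convenience we let objects share a location. Separating them by negligible distances (along pendant edges, in a graph) changes none of our results.

**The lower bound.** Let $C^*$ be an optimal TSP tour, and put
$$\Delta=\sum_i w_id_i,\qquad LB=a\max\Big(|C^*|,\frac{2\Delta}{Q}\Big)+b\Delta .$$
A tour $C$ is *$\alpha$-approximate* if $|C|\le\alpha|C^*|$.

### 1.2. Our contributions

For $\alpha\ge1$ define
$$R(\alpha)=\begin{cases}\max\Big\{1+\alpha,\ (2+\alpha)\dfrac{4a+bQ}{4a+2bQ}\Big\}&\text{for UNEQ-CAP-FM,}\\[2mm] 1+\alpha&\text{for the other three variants.}\end{cases}$$
The following results hold for every fixed vehicle.

1. **The algorithm.** Optimal partitioning of an $\alpha$-approximate tour has worst-case ratio exactly $R(\alpha)$ against $OPT$ (Theorems 3 and 4). The ratio is approached in planar graphs, and for $\alpha>1$ also in the Euclidean plane. For $\alpha=3/2$ it is approached by tours that Christofides' algorithm produces under unfavorable tie-breaking.

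2. **The lower bound.** If any polynomial-time algorithm always uses fuel at most $\rho\cdot LB$ with $\rho<R(\alpha)$, then metric TSP has an $\alpha$-approximation. Moreover, the supremum of $OPT/LB$ is exactly $R(1)$ (Theorem 5).

3. **The tour.** For UNEQ-INF-FM, suppose a tour is computed in polynomial time from the metric alone, and its best partition always uses fuel at most $\rho\cdot OPT$ with $\rho<1+\alpha$. Then metric TSP again has an $\alpha$-approximation (Theorem 6).

The table compares the exact ratios with the guarantees of [7]. In the last row the exact value depends on $a/(bQ)$.

| Variant | [7], $\alpha=3/2$ | $R(3/2)$ | [7], $\alpha\to1$ | $R(1)$ |
|---|---|---|---|---|
| EQ-INF-FM, UNEQ-INF-FM | 2.5 | 2.5 | 2 | 2 |
| EQ-CAP-FM | 3.186 | 2.5 | 2.618 | 2 |
| UNEQ-CAP-FM | 4 | 2.5 to 3.5 | 3.414 | 2 to 3 |

Results 2 and 3 are limits on two classes of algorithms. They do not assert that $OPT$ itself is hard to approximate within these factors.

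## 2. Previous Work

Number the objects in the order of a tour $C$. A *partition* of $C$ divides them into *clusters* of consecutive objects, each of weight at most $Q$. Each cluster is collected by one trip, in increasing or decreasing order. Let $f(C)$ be the least fuel used by a partition of $C$. The algorithm of [7] finds such a partition by dynamic programming. Its analysis starts from two facts.

**Theorem 1.** [7] *Every instance satisfies $OPT\ge LB$.*

**Theorem 2.** [7] *If $Q=\infty$, then $f(C)\le(a+bq/2)(|C|+2\Delta/q)$ for every rational $q>0$.*

The parameter $\beta$ of [7] is $bq/a$. Zhao and Xiao [14] later obtained randomized factors $1+\alpha$ for splittable weights and $1+\alpha+\ln2+\epsilon$ for UNEQ-CAP-FM. The second factor is about $3.194$ at $\alpha=3/2$ and uses LP rounding. Our Theorem 3 shows that the original algorithm already does better than this when $a\le2.3\,bQ$, and that it achieves $2.5$ when $a\le\frac38bQ$.

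For the distance objective ($b=0$), tour partitioning goes back to [8, 1, 2], and Li and Simchi-Levi [13] gave tight examples. Blauth, Traub and Vygen [4] improved the classical factors slightly. Recently, Zhao and Xiao [15] constructed in polynomial time, from the metric alone, a tour whose partitions achieve factor 2 for splittable demands and 3 for unsplittable demands. They also proved these factors optimal for orders fixed before the demands are known. Thus, for distance, a better tour replaces $1+\alpha$ by 2 without any progress on TSP. Theorem 6 shows that this is impossible for UNEQ-INF-FM unless P = NP.

We know of no earlier matching lower bounds for the fuel objective. The closest analogue is due to Foos, Held and Spitzley [6], who found the exact gap of a similar lower bound for cost-distance Steiner trees.

Metric TSP can be approximated within $3/2-10^{-36}$ [11], and it is NP-hard to approximate within any factor below $123/122$ [12].

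## 3. Our Results

Put $q_0=2a/(\alpha b)$. Let $\hat Q=Q/2$ for UNEQ-CAP-FM and $\hat Q=Q$ otherwise. For UNEQ-CAP-FM, the second term in $R(\alpha)$ exceeds the first exactly when $q_0>\hat Q$.

We first show that Theorem 2 survives the capacity constraint whenever $q\le\hat Q$. The proof combines the averaging over offsets of [8, 14] with the comparison between split and unsplit objects in [7]. The factor is new for UNEQ-CAP-FM.

**Theorem 3.** *In each of the four variants, every $\alpha$-approximate tour $C$ satisfies $f(C)\le R(\alpha)\,LB$.*

**Proof:** Let $q=\min(q_0,\hat Q)$ and $s_i=w_1+\dots+w_i$. Place marks at $\theta+q\mathbb Z$, with $\theta$ uniform in $[0,q)$. Let $m_i$ be the number of marks in $(s_{i-1},s_i]$, so that $\mathbb E\,m_i=w_i/q$.

Consider a fictitious vehicle that follows $C$ and loads each object gradually. Whenever the total weight collected reaches a mark, it makes a round trip to the depot and unloads. Its expected load on each edge of $C$ is at most $q/2$, and each round trip from $i$ costs at most $(2a+bq)d_i$. Its expected fuel is therefore at most
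$$(a+bq/2)(|C|+2\Delta/q).\tag{1}$$

Now cut $C$ after $i$ if $m_i\ge1$, and also before $i$ if $m_i\ge2$. In a cluster with several objects, the last object has at most one mark and the others have none. The cluster thus weighs less than $2q$, and it weighs less than $q$ without its last object. The first fact gives feasibility for UNEQ-CAP-FM. The second gives it for EQ-CAP-FM, since the common weight divides $Q$.

Traverse all clusters in increasing order. A cut next to $i$ adds at most $2d_i$ to the length, so we travel no farther than the fictitious vehicle. If the cluster of $i$ ends at $e$, the fictitious vehicle carries every fragment of $i$ along $C$ at least as far as $e$. By the triangle inequality, we carry $i$ no farther than any of its fragments. Hence (1) bounds $f(C)$.

Let $Z=\max(|C^*|,2\Delta/Q)$. Then
$$\frac{f(C)}{LB}\le\frac{(a+bq/2)(\alpha Z+2\Delta/q)}{aZ+b\Delta}.$$
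For $q=q_0$ the right side equals $1+\alpha$. For $q=\hat Q<q_0$ it increases with $\Delta/Z$, which is at most $Q/2$. It is then at most $(a+bq/2)(\alpha+Q/q)/(a+bQ/2)=R(\alpha)$. ∎

Our lower bounds use the function
$$\Phi(L,X)=\inf_{0<q\le Q}\,(a+bq/2)(L+2X/q).$$
It is nondecreasing in both arguments, and $\Phi(cL,cX)=c\,\Phi(L,X)$ for $c>0$. The next lemma fixes the proportions in our examples. Per unit of optimal tour length, small objects will contribute $x$ to $\Delta$, and objects of weight about $Q/2$ will contribute $y$.

**Lemma 1.** *There are $x>0$ and $y\ge0$, with $x+y\le Q/2$ and with $y=0$ except in UNEQ-CAP-FM, such that*
$$\Phi(\alpha,x)+(4a/Q+b)\,y=R(\alpha)\,\big(a+b(x+y)\big).\tag{2}$$

**Proof:** The expression defining $\Phi(\alpha,x)$ is convex in $q$, and its unconstrained minimum is at $q=\sqrt{2q_0x}$.

If $q_0\le\hat Q$, take $x=q_0/2$ and $y=0$. The minimum is at $q=q_0$ and equals $(a+bx)(1+\alpha)$.

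If $q_0>\hat Q$ in EQ-CAP-FM, take $x=Q/2$ and $y=0$. The constrained minimum is at $q=Q$ and again equals $(a+bx)(1+\alpha)$.

If $q_0>\hat Q$ in UNEQ-CAP-FM, take $x=Q^2/(8q_0)<Q/4$ and $y=Q/2-x$. The minimum is at $q=Q/2$. The left side of (2) is $(a+bQ/4)(\alpha+4x/Q+4y/Q)=(a+bQ/4)(\alpha+2)$, as required. ∎

We next show that $\Phi$ is essentially a lower bound on fuel when cargo can only be collected slowly.

**Lemma 2.** *Let $\lambda,D>0$ and $0<g\le 2a/b$. In a set of trips, designate cargo of total weight $W$. Suppose that whenever a trip has designated weight $w>0$, we can write $w=\sum_e\omega_e$ with $0\le\omega_e\le g$ so that the trip uses fuel at least*
$$(2a+bw)D+\sum_e\lambda\omega_e\big(a+b(\omega_1+\dots+\omega_{e-1})\big).\tag{3}$$
*Then the total fuel is at least $(1-\frac{bg}{2a})\,\Phi(\lambda W,DW)$.*

**Proof:** We have $\sum_e\omega_e(\omega_1+\dots+\omega_{e-1})=\frac12(w^2-\sum_e\omega_e^2)\ge\frac12w(w-g)$. So (3) is at least
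$$\Big(a+\frac{bw}2\Big)(\lambda w+2D)-\frac{bg}2\lambda w\ \ge\ \Big(1-\frac{bg}{2a}\Big)\,w\,\Big(a+\frac{bw}2\Big)\Big(\lambda+\frac{2D}w\Big).$$
Since $w\le Q$, this is at least $(1-\frac{bg}{2a})\,w\,\Phi(\lambda,D)$. Now sum over the trips. ∎

A *grain* is a run of consecutive objects of a tour that share one location.

**Lemma 3.** *Suppose a stretch of a tour contains $K$ grains, each of weight $g\le2a/b$ and at distance at least $D$ from the depot. Suppose the tour travels at least $\ell$ between consecutive grains, where $0<\ell<2D$. Then every partition of the stretch uses fuel at least*
$$\Big(1-\frac{bg}{2a}\Big)\,\Phi\big(K\ell,\ Kg(D-\ell/2)\big).$$

**Proof:** Designate the grains and put $\lambda=\ell/g$. A trip collects portions $\omega_1,\omega_2,\dots$ of consecutive grains. It travels at least $D$ before the first portion and after the last. Between portions $e-1$ and $e$ it travels at least $\ell\ge\lambda\omega_e$. This accounts for all of (3) except the term $e=1$, which is at most $a\ell$. Replacing $D$ by $D-\ell/2$ pays for that term, and Lemma 2 applies. ∎

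### 3.1. Tight examples

To match Theorem 3 against $OPT$, we need instances with $OPT$ close to $LB$. Their tours must mix cargo evenly with travel, while a good schedule does the same travel on its way to full loads. When the capacity matters, we achieve this by spreading the cargo over many distance scales.

**Theorem 4.** *Fix a variant, a vehicle and $\epsilon>0$. In each of the following settings there is an instance with an $\alpha$-approximate tour $C$ such that $f(C)\ge(R(\alpha)-\epsilon)\,OPT$:*

*(a) $\alpha\ge1$, and the metric is that of a planar graph;*

*(b) $\alpha>1$, and the objects lie in the Euclidean plane;*

*(c) $\alpha=3/2$, the metric is that of a planar graph, and $C$ is a possible output of Christofides' algorithm.*

**Proof:** Let $J$ be a large integer and $M=J^6$. Asymptotic notation refers to $J\to\infty$ and is uniform in the index $j$ below.

**The network.** Take hubs $h_J,\dots,h_{J^2}$, and join the depot to $h_J$ by a *stem* of length $J$. For each *level* $j$ with $J\le j<J^2$, join $h_j$ to $h_{j+1}$ by $P_j=4\lceil M/(4j)\rceil$ internally disjoint paths, called *lanes*. Each lane has $J$ edges of length $\delta=1/J$. Thus $h_j$ is at distance $j$ from the depot, and the total length of the lanes is
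$$\Lambda=\sum_jP_j=(1+o(1))M\ln J.$$
Put a *light* object at every vertex except the depot.

In each setting we construct a tour that makes $K_j$ consecutive loops from $h_j$ at every level $j$. Each loop has length at least $\ell$, where
$$1\le\ell\le6,\qquad K_j\ell=(1+o(1))\,\alpha P_j.\tag{4}$$
Afterwards we insert cargo at $h_j$ between the loops.

**The tour for (a).** Let $\ell=2$ and $K_j=\lfloor\alpha P_j/2\rfloor-1$. Each of the first $P_j/2-1$ loops goes out along an unused lane and returns along another. Each remaining loop visits an extra light object placed at $h_{j+1}$. The tour then advances to $h_{j+1}$ along an unused lane. From the last hub it returns to the depot along the one remaining lane of each level.

Its length is at most $2J+\alpha\Lambda$. Any closed walk through all vertices uses the stem twice. In each lane it either uses every edge, or uses all edges but one at least twice. Hence $|C^*|\ge2J+\Lambda$, and our tour is $\alpha$-approximate.

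**The tour for (b).** Put the depot at the origin and $h_j$ at $(j,0)$. Subdivide the lanes more finely: with $\delta_j=1/(JP_j)$, lane $i\in\{1,\dots,P_j\}$ of level $j$ has interior vertices $(j+s\delta_j,\ i\delta_j)$ for $1\le s<JP_j$.

Every lane has length $1+O(1/J)$. Every interior vertex of level $j$ is at distance at least $\delta_j$ from all other locations, so $|C^*|\ge(1-o(1))\Lambda$. The tour from (a) is therefore $(\alpha+o(1))$-approximate, and it satisfies (4) with $\ell=2-2/J$. Since $R$ is continuous and $\alpha>1$, it suffices to carry out the construction with a slightly smaller $\alpha$.

**The tour for (c).** We use ladders, in the spirit of the tight example for Christofides' algorithm in [5]. Pair up adjacent lanes in each level. Let the interior vertices of a pair be $v_1,\dots,v_m$ and $v'_1,\dots,v'_m$, numbered from $h_j$, where $m=J-1$. Add the rungs $v_iv'_i$, each of length $\delta$. The graph stays planar, and each level has an even number $P_j/2$ of ladders.

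Form a spanning tree from the stem, all rungs, and all paths $h_jv_1\cdots v_m$, together with the edge $v_mh_{j+1}$ in the first ladder of each level. It is minimum, because all edges of the graph except the stem have equal length. The only vertices of even degree are the vertices $v_m$ outside the first ladders.

Match the depot with $h_J$, and match the ends of every rung that has two odd ends. In each level, match $v'_m$ of the second ladder with $h_{j+1}$, and match the remaining vertices $v'_m$ in pairs at cost $2\delta$ per pair. The total cost is $J$ plus $m\delta$ per ladder.

This matching is minimum. Indeed, expand any perfect matching of the odd vertices into shortest paths. These paths use the stem. They also use at least $m$ edges of each ladder, counting its edges to the hubs, because the ladder has at least $2m-1$ odd interior vertices.

Choose the Euler tour as follows. At $h_j$ it makes $K_j=P_j/4-1$ loops, each going up one ladder and down the ladder matched with it. It advances through the first ladders and finally returns through the second ladders. It traverses each doubled rung on arrival at $v_i$. After shortcutting, each step $v_i,v'_i,v_{i\pm1}$ still has length $3\delta$. So (4) holds with $\ell=6(m-2)\delta$ and $\alpha=3/2$.

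Any even number of additional objects at a hub can be inserted at any visit of the Euler tour to that hub. To do so, attach them to its light object by tree edges of length zero and match them in consecutive pairs. The tree and the matching remain minimum.

**The cargo.** Take $x,y$ from Lemma 1. Before each loop at $h_j$, insert a grain located at $h_j$ of weight
$$g_j=(1+o(1))\frac{xM}{j^2K_j}=O(1/J).$$
All light objects and all objects in grains have a common weight $u$, which divides $Q$ if $Q$ is finite. We choose $u$ so small that each grain can consist of an even number of objects, and the light objects weigh at most $1/J$ in total.

If $y>0$, we also place at $h_j$ a number $B_j=\lfloor2yM/(Qj^2)\rfloor$ of *blocks* of weight $Q/2-1/J$, and as many *spacers* of weight $3/J$. The tour visits blocks and spacers alternately just before the first grain at $h_j$. This is the familiar bad sequence for next-fit bin packing.

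**Every partition is expensive.** Take an optimal partition. At each hub, add cuts at both ends of the stretch containing the grains and of the stretch containing the blocks. If we keep the directions of traversal, no object is carried farther than before. There are $O(J^2)$ new cuts, each adding length $O(J^2)$, so the fuel increases by $o(\Lambda)$.

By Lemma 3 and (4), the stretch containing the grains at $h_j$ costs at least $(1-o(1))P_j\Phi(\alpha,x)$. Two blocks and the spacer between them weigh more than $Q$, so each block needs its own trip. The blocks at $h_j$ therefore cost at least
$$B_j\,j\,\big(2a+b(Q/2-1/J)\big)=(1-o(1))P_j(4a/Q+b)y.$$
Summing over $j$ and using (2), we get
$$f(C)\ge(1-o(1))\,R(\alpha)\,\Lambda\,\big(a+b(x+y)\big).\tag{5}$$

**A cheap schedule.** At each hub, put the blocks two to a load, and pack grains and spacers greedily into loads of weight at most $Q-1/J$. If $Q=\infty$, use a single load. Since $x+y\le Q/2$ and $M/i^2\ge J^2$, hub $h_i$ has at most $(1+o(1))M/(2i^2)$ loads.

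Fetch each load by a trip that goes directly to its hub and back. The number of times these trips cross level $j$ is at most
$$(1+o(1))\sum_{i>j}M/i^2\le(1+o(1))P_j .$$
Route the crossings along distinct lanes for as long as unused lanes remain, collecting the light objects on the way. Every load leaves room for them. One further trip collects all remaining light objects, and its number of crossings of each level exceeds the number of unused lanes there by at most two.

In total, level $j$ is crossed at most $(1+o(1))P_j$ times. Travel on the stem is $O(M)=o(\Lambda)$. So the schedule has length at most $(1+o(1))\Lambda$. The light objects add at most $b/J$ to the fuel rate. The other cargo at $h_j$ weighs $(1+o(1))(x+y)M/j^2$ and is carried a distance $(1+o(1))j$. Hence
$$OPT\le(1+o(1))\,\Lambda\,\big(a+b(x+y)\big).$$
Comparing this with (5) proves the theorem. ∎

### 3.2. Algorithms measured against the lower bound

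An arbitrary algorithm need not follow a tour. It may collect sparse regions while nearly empty and save dense regions for last. To rule this out, we transform a TSP instance so that finding any unusually dense subtour is as hard as finding a short tour. The weights are Bird's cost shares for spanning trees [3]. Composing an instance with itself is a standard device, used for example for longest paths in [10].

Let $H$ be a metric TSP instance with positive distances and optimal tour length $\tau^*$. Fix a root $r$, and let $U$ be the set of other vertices. Root a minimum spanning tree at $r$, and let $\mu$ be its length. For $v\in U$, let $\mu\,p(v)$ be the length of the edge from $v$ to its parent. Thus $\sum_vp(v)=1$. For a word $s=v_1\cdots v_i$ over $U$, put $p(s)=p(v_1)\cdots p(v_i)$.

For $k\ge2$, the vertices of the graph $H^k$ are the words of length at most $k$. For each word $s$ of length less than $k$, the vertices $s$ and $sv$ ($v\in U$) carry a copy of $H$ scaled by $p(s)$, with $s$ in the role of $r$. The empty word is the *root*, and the words of length $k$ are the *leaves*. The scale factors at each depth sum to 1, so $H^k$ has a spanning closed walk of length $k\tau^*$.

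**Lemma 4.** *Suppose we are given a closed walk of length $L$ through the root of $H^k$ that visits leaves of total $p$-value $F>0$. For fixed $k$, we can compute in polynomial time a tour of $H$ of length at most $L/((k-1)F)$.*

**Proof:** Let $s$ be a visited word of length less than $k$. The copies of $H$ meet only at cut vertices. So the edges of the walk in the copy at $s$ form a closed walk of $H$ through $r$, possibly empty. Let $\ell_s$ be its unscaled length, and let $\varphi_s$ be the total $p$-value of the vertices of $U$ that it visits.

The parent edges of the unvisited vertices have total length $\mu(1-\varphi_s)$. Adding them to this walk gives a connected spanning subgraph of $H$, so $\ell_s\ge\mu\varphi_s$. Adding them twice and shortcutting gives a tour of length at most $\ell_s+2\mu(1-\varphi_s)$.

Output the shortest of these tours over all $s$, and let $\tau$ be its length. The two inequalities give $\tau\varphi_s\le(2-\varphi_s)\ell_s$. Equivalently,
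$$\ell_s\ge\tau\,\psi(\varphi_s),\qquad\text{where }\psi(\varphi)=\frac{\varphi}{2-\varphi}\text{ is convex on }[0,1].$$

Let $F_i$ be the total $p$-value of the visited words of length $i$. Then $1=F_0\ge\dots\ge F_k=F$. Also $F_i=\sum_sp(s)\varphi_s$, where the sum is over visited words of length $i-1$. By Jensen's inequality,
$$L=\sum_sp(s)\ell_s\ \ge\ \tau\sum_{i=1}^kF_{i-1}\,\psi\Big(\frac{F_i}{F_{i-1}}\Big)=\tau\sum_{i=1}^k\frac1{2/F_i-1/F_{i-1}}.$$
The $k$ denominators are positive. Their sum is $\sum_{i=1}^k1/F_i+1/F_k-1\le(k+1)/F$. The inequality between arithmetic and harmonic means now gives $L\ge\tau Fk^2/(k+1)\ge(k-1)\tau F$. ∎

**Theorem 5.** *Fix a variant and a vehicle, and let $\alpha\ge1$ and $\rho<R(\alpha)$. If a polynomial-time algorithm returns, on every instance, a schedule with fuel at most $\rho\cdot LB$, then metric TSP has a polynomial-time $\alpha$-approximation. Further, the supremum of $OPT/LB$ is $R(1)$, even over tree metrics.*

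**Proof:** By continuity we may assume that $\alpha$ is rational, and hence so are the numbers $x,y$ of Lemma 1. Let $k$ be a large constant. The $o(1)$ terms below tend to zero as $k\to\infty$, uniformly in the TSP instance $H$.

Since $\mu\le\tau^*\le2\mu$, one of the values $t=\mu(1+i/k)$, $0\le i\le k$, satisfies $\tau^*\le t\le(1+1/k)\tau^*$. We run the following procedure for each of them and keep the best tour found. In the analysis, $t$ is the correct value.

**The instance.** Join the depot to two vertices $h$ and $h'$ by edges of length $k$. Take $k^2$ copies of $H^k$, scale each by $1/(kt)$, and identify their roots with $h$. Each copy has a spanning closed walk of length at most 1.

Put $g=x/k$. Choose a weight $u$ between $g/(2k|U|^k)$ and $g/(k|U|^k)$ that divides $Q$ if $Q$ is finite. At each leaf $s$ of each copy, place $\lfloor g\,p(s)/u\rfloor$ objects of weight $u$. Each copy then holds weight between $(1-1/k)g$ and $g$. If $y>0$, also place $\lfloor2yk/Q\rfloor$ objects of weight $Q/2+1/k$ at $h'$.

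The instance has polynomial size. It satisfies $|C^*|\le k^2+4k$ and $\Delta\le(1+o(1))(x+y)k^2$. Since $x+y\le Q/2$,
$$LB\le(1+o(1))\,k^2\big(a+b(x+y)\big).\tag{6}$$

**Recovering a tour.** Take any schedule and expand its trips into walks in this graph. Unload whenever a walk passes through the depot, which cannot increase the fuel. Each trip on the side of $h$ now goes to $h$, makes a sequence of *excursions*, and returns to the depot. Here an excursion is a closed walk from $h$ inside one copy. Apply Lemma 4 to every excursion that collects cargo.

Suppose that none of the resulting tours is shorter than $\alpha\tau^*$. An excursion of length $\ell$ that collects weight $\omega>0$ visits leaves of total $p$-value at least $\omega/g$. Therefore
$$\frac{kt\,\ell\,g}{(k-1)\,\omega}\ \ge\ \alpha\tau^*\ \ge\ \frac{\alpha kt}{k+1}.$$
This says that $\ell\ge\lambda\omega$, where $\lambda=\frac{k-1}{k+1}\cdot\frac\alpha g$.

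During each excursion the vehicle carries the cargo of all earlier excursions of its trip. So Lemma 2 applies with $D=k$ and $W\ge(1-1/k)k^2g$. The trips through $h$ cost at least $(1-o(1))k^2\Phi(\alpha,x)$. Each object at $h'$ needs a separate trip, and these trips cost at least $(1-o(1))k^2(4a/Q+b)y$.

By (2) and (6), the schedule uses fuel at least $(1-o(1))R(\alpha)\,LB$. For large $k$ this exceeds $\rho\cdot LB$. Hence every schedule with fuel at most $\rho\cdot LB$ yields a tour shorter than $\alpha\tau^*$, which proves the first claim.

For the second claim, take $\alpha=1$ and let $H$ have two vertices. The graph is then a tree. No tour is shorter than $\tau^*$, so for any $\rho<R(1)$ and large $k$, every schedule costs more than $\rho\cdot LB$. Theorem 3 applied to $C^*$ gives the matching upper bound. ∎

### 3.3. Tours chosen without the weights

Theorem 4 leaves open whether a tour designed for partitioning, such as the one in [15], could do better. We show that for infinite capacity it cannot do so without improving on TSP, as long as it ignores the weights.

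**Theorem 6 (UNEQ-INF-FM).** *Let $\alpha\ge1$ and $\rho<1+\alpha$. Suppose a polynomial-time algorithm, given only the metric and the depot, returns a tour $C$ with $f(C)\le\rho\cdot OPT$ for every choice of positive weights. Then metric TSP has a polynomial-time $\alpha$-approximation.*

**Proof:** Scale the TSP instance $H$ so that $\mu=1/2$, and hence $1/2\le\tau^*\le1$. For a large constant $k$, join the depot to a hub by an edge of length $k^3$. Attach $k^4$ copies of $H$ to the hub by their roots, with an object at each non-root vertex. Every object is within distance $1/2$ of the hub.

Run the algorithm, and delete the depot from its tour $C$ to obtain a path $P$. Joining both ends of $P$ to the hub gives a closed walk of length at most $|P|+1$. This walk decomposes into spanning closed walks of the $k^4$ copies. Shortcut the shortest of these and output it.

Suppose the output has length at least $\alpha\tau^*$. Then $|P|\ge\alpha\tau^*k^4-1$. Since each edge of $P$ has length at most 1, we can select
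$$K=\Big\lfloor\frac{\alpha\tau^*k^4-1}{k^2+1}\Big\rfloor$$
objects such that consecutive ones are at least $k^2$ apart along $P$. With $x$ from Lemma 1, give each selected object weight $g=x\tau^*k/K=O(1/k)$. Give the other objects total weight $1/k$. Lemma 3 with $\ell=k^2$ and $D=k^3$ yields
$$f(C)\ge(1-o(1))\,\tau^*k^4\,\Phi(\alpha,x)=(1-o(1))(1+\alpha)\,\tau^*k^4(a+bx).$$

On the other hand, one trip collects the unselected objects with fuel at most $(a+b/k)(\tau^*k^4+2k^3)$. A second trip collects the $K=O(k^2)$ selected objects with fuel at most $a(2k^3+K)+bKg(k^3+K)$. So $OPT\le(1+o(1))\,\tau^*k^4(a+bx)$. For a large $k$ independent of $H$, this contradicts $f(C)\le\rho\cdot OPT$. ∎

Combining Theorems 1, 3, 5 and 6 gives two exact thresholds.

**Corollary 1.** *Let $\alpha^*$ be the infimum of the factors achievable for metric TSP in deterministic polynomial time. In each variant, the infimum of the factors so achievable against $LB$ is $R(\alpha^*)$. For UNEQ-INF-FM, the infimum of the factors so achievable against $OPT$, by partitioning a tour computed without the weights, is $1+\alpha^*$.*

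In particular, a schedule with fuel at most $R(1)\,LB$ always exists, but by [12] no polynomial-time algorithm always finds one unless P = NP.

## 4. Conclusion

We have determined the exact worst-case ratio of the algorithm of [7] in all four variants and for every vehicle with $a,b>0$. When run on the best available TSP approximation, that algorithm is also optimal among all polynomial-time algorithms measured against $LB$.

Unless metric TSP itself is approximated better, any further improvement needs a stronger lower bound. For UNEQ-INF-FM it must also use the weights when ordering the objects. We leave open the best factor against $OPT$ that is achievable by algorithms doing both.
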